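\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Cycles of Near Contacts and the Spectrum of a Preconditioner\\ for Planar High-Contrast Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The preconditioner of Gorb, Kurzanova and Kuznetsov for diffusion with highly conducting inclusions deteriorates as the inclusions approach one another. We ask whether the closest pair determines the rate of deterioration, and show that in the plane it does not. The inclusions are smooth, positively curved, of comparable sizes, and away from the outer boundary. An isolated pair at distance $\delta$ gives a smallest eigenvalue of order $\sqrt\delta$. Each independent cycle of such near contacts gives an eigenvalue of order at most $\sqrt\delta/\log(1/\delta)$. We prove a matching lower bound with the sharp constant, uniformly in the number of inclusions. For a bounded number of inclusions with comparable small gaps, there are exactly as many anomalous eigenvalues as independent cycles. In that case an explicit equation on the cycle space gives every eigenvalue of fixed index with an algebraically small relative error. These asymptotics concern the continuum problem and include the Neumann--Poincar\'e operator. On shape-regular meshes that resolve the geometry, the finite element eigenvalues have the same orders.
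\end{abstract}

\section{Introduction}

We study the conditioning of a preconditioned linear system that comes from the diffusion problem
\begin{equation}\label{E:pde}
-\nabla\cdot[\sigma(x)\nabla u]=f\quad\text{in }\Omega\subset\R^2,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Here $\sigma=1+1/\varepsilon_i\gg1$ in the disjoint inclusions $\D^1,\dots,\D^m$, and $\sigma=1$ outside their union $\D$. Gorb, Kurzanova and Kuznetsov \cite{GKK} write the P1-FEM discretization of \eqref{E:pde} as a saddle point system and solve it by the Lanczos method with a block-diagonal preconditioner. The conditioning is governed by the nonzero eigenvalues $\mu$ of
\begin{equation}\label{E:eig}
\int_\D\nabla u\cdot\nabla w=\mu\int_\Omega\nabla u\cdot\nabla w\qquad\text{for all test functions }w .
\end{equation}
They prove that these stay away from zero if the distances between the inclusions are comparable to their sizes. The bound is independent of $m$, see \cite{GKrK}, and \cite{BDT} for periodic arrays in the continuum. In the last experiment of \cite{GKK}, the gaps between $37$ disks are reduced and the iteration count grows.

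The behavior of \eqref{E:eig} for \emph{two} nearly touching inclusions is well understood. For unit disks at distance $\delta$, the small eigenvalues are asymptotic to $n\sqrt\delta$, $n=1,2,\dots$, each taken twice. Bonnetier and Triki \cite{BT} treat two planar inclusions of general shape, and two spheres are studied in \cite{Sch,ADM}. Two-body solutions are also the building blocks of an approximate model for plasmons of several particles \cite{YA} and of a recent near-contact preconditioner for Stokes flow \cite{BTB}. This suggests the following question: \emph{is the smallest eigenvalue of a packing comparable to that of its worst pair?}

The answer is no, and the obstruction is topological. Join two inclusions by an edge when they nearly touch. Every independent cycle of this graph produces an eigenvalue that is smaller than the two-body value by a logarithmic factor. For instance, three unit disks at mutual distance $\delta$ have
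\[
\mu_1\sim\frac{\sqrt\delta}{\log(1/\delta)},\qquad \mu_2,\dots,\mu_7\sim\sqrt\delta .
\]
The reason is that an eigenfunction carries no net flux into any inclusion. A net current can therefore cross a gap only if it returns by another route. When it does, it spreads into the adjacent inclusions from arcs of length about $\sqrt\delta$, which costs a logarithmic amount of energy.

The closest earlier result known to us is the asymptotic formula of McPhedran, Poladian and Milton \cite{MPM} for the effective conductivity of a square array of disks, obtained from image charges. Its denominator is a scalar instance of the form \eqref{E:secular} below, so one logarithmic resonance of that array is implicit in their formula. Our results cover packings with no symmetry and noncircular shapes, count the anomalous eigenvalues, and come with error bounds. The proofs use Keller's approximation of the energy in a thin gap \cite{Kel}, which also underlies network approximations \cite{BK}. The idea of reducing the eigenvalue problem of a single gap to an integral operator on a line goes back at least to \cite{BT}.

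Section~\ref{S:form} gives the formulation and the main results, which are proved in Section~\ref{S:proofs}. Examples follow in Section~\ref{S:ex} and conclusions in Section~\ref{S:concl}. The passage to finite elements is carried out in the Appendix.

\section{Problem Formulation and Main Results}\label{S:form}

Fix $\rho\in(0,1)$ and a finite family of bounded convex domains with $C^3$ boundaries of positive curvature. Each $\D^i$ is a member of this family, translated, rotated, and scaled by a factor in $[\rho,1]$. The closures of the inclusions are disjoint and lie at distance at least $\rho$ from the boundary of the bounded Lipschitz domain $\Omega$. We also allow $\Omega=\R^2$, in which case $H^1_0(\Omega)$ stands for the functions with finite Dirichlet integral.

Fix a threshold $\delta_0>0$, sufficiently small in terms of the family and $\rho$. Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the family, $\rho$ and $\delta_0$. Constants $C_m$ may also depend on $m$.

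\subsection{The Eigenvalue Problem}

For quadratic forms $P$ and $Q$, with $Q$ positive definite, write
\[
\mm_k(P/Q)=\sup_{\dim V=k}\ \inf_{0\ne v\in V}\frac{P(v)}{Q(v)} .
\]
For $v\in H^1(\D)$ put
\[
B(v)=\int_\D|\nabla v|^2,\qquad
S(v)=\min\Big\{\int_\Omega|\nabla u|^2:\ u\in H^1_0(\Omega),\ \nabla u=\nabla v\text{ in }\D\Big\}.
\]
Both forms are defined modulo the space $\R^m$ of functions that are constant on each inclusion. Define $\mu_1\le\mu_2\le\dots$ by
\begin{equation}\label{E:mu}
1/\mu_k=\mm_k(S/B)\qquad\text{on }H^1(\D)/\R^m .
\end{equation}
This is the min-max principle for \eqref{E:eig} on the orthogonal complement of its kernel. The $\mu_k$ below $1/2$ are exactly the eigenvalues in $(0,1/2)$, with multiplicity. For $\Omega=\R^2$, the corresponding numbers $\pm(1/2-\mu_k)$ are eigenvalues of the Neumann--Poincar\'e operator of $\partial\D$, see \cite{KPS,BDT}.

\subsection{The Contact Graph}

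A \emph{contact} is a pair $e=\{i,i'\}$ with $\delta_e:=\dist(\D^i,\D^{i'})<\delta_0$. We assume that the set $E$ of contacts is nonempty. Let $p_{ie}\in\partial\D^i$ and $p_{i'e}\in\partial\D^{i'}$ be the closest points, and let $\kappa_e$ be the sum of the curvatures there. Set
\[
\xi_e=\sqrt{2\delta_e\kappa_e},\qquad \ell_e=2\xi_e/\kappa_e,\qquad L_e=\log(1/\xi_e),
\]
\[
\xi=\min_e\xi_e,\qquad \bar\xi=\max_e\xi_e,\qquad L=\log(1/\xi).
\]
For unit disks $\xi_e=\ell_e=2\sqrt{\delta_e}$. Orient each contact, say from $i$ to $i'$, and put $s_{ie}=-1$, $s_{i'e}=1$. The \emph{cycle space} consists of the currents that obey Kirchhoff's law:
\[
Z=\Big\{J\in\R^E:\ \sum_{e\ni i}s_{ie}J_e=0\text{ for all }i\Big\},\qquad b=\dim Z .
\]
Thus $b$ is the number of independent cycles of the contact graph, which is the number of pores enclosed by the inclusions.

Fix a conformal map of each reference shape onto the unit disk, and let $\Phi_i$ be the induced map of $\D^i$. By the Kellogg--Warschawski theorem \cite[Theorems 3.5, 3.6]{Pom}, $\Phi_i$ is $C^2$ and bi-Lipschitz on $\overline{\D^i}$. Define a symmetric $E\times E$ matrix $\mathbf G$ by
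\[
\mathbf G_{ee}=-\sum_{i\in e}\log\big(\ell_e|\Phi_i'(p_{ie})|\big),\qquad
\mathbf G_{ee'}=-s_{ie}s_{ie'}\log|\Phi_i(p_{ie})-\Phi_i(p_{ie'})|\quad\text{if }e\cap e'=\{i\},
\]
and $\mathbf G_{ee'}=0$ if $e\cap e'=\emptyset$.

For $t>0$ put $z_e=2t/\xi_e$. Let $E_t$ be the set of contacts for which $z_e$ is an integer, and let $Z_t=\{J\in Z: J=0\text{ on }E_t\}$. On $Z_t$ consider the quadratic form
\begin{equation}\label{E:secular}
M_t(J)=(\mathbf GJ,J)-\sum_{e\notin E_t}\Big(\frac1{z_e}+2\gamma+2\psi(1-z_e)\Big)J_e^2 ,
\end{equation}
where $\psi$ is the digamma function and $\gamma$ is Euler's constant. Let $\hat\mu_1\le\hat\mu_2\le\dots$ be the sequence in which each $t>0$ occurs
\begin{equation}\label{E:mult}
2|E_t|-b+\dim Z_t+\dim\ker M_t
\end{equation}
times. Lemma~\ref{L:model} shows that this sequence is well defined. Apart from the two-body values $n\xi_e/2$, its terms are the roots of the $b\times b$ determinant of $M_t$ on $Z$.

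\subsection{Main Results}\label{S:main}

The first theorem holds uniformly in the number of inclusions.

\begin{theorem}\label{T:uniform}
For every configuration,
\[
\frac1{\mu_1}\le\frac{4\log(1/\xi)+C}{\xi}.
\]
If the contacts with $\xi_e\le t$ contain $k\ge1$ independent cycles, then
\[
\frac1{\mu_k}\ge\frac{4\log(1/t)-C}{t}.
\]
\end{theorem}

In particular, if all $\xi_e$ are equal, then $1/\mu_k=(4L+O(1))/\xi$ for $k=1,\dots,b$. The next theorem describes the whole lower end of the spectrum.

\begin{theorem}\label{T:secular}
For every $k\ge1$,
\[
\Big|\frac1{\mu_k}-\frac1{\hat\mu_k}\Big|\le C_m\Big(\frac{\bar\xi^{1/2}}{\hat\mu_k}+\frac{L}{\xi^{1/2}}\Big).
\]
\end{theorem}

For comparable gaps and fixed $m$ and $k$, the relative error is at most of order $\xi^{1/2}L$. Hence \eqref{E:secular} is accurate to all orders in $1/L$.

To state the leading terms, let $\lambda_1\ge\dots\ge\lambda_b$ be the eigenvalues of the quotient $2(\mathbf GJ,J)/\sum_e\xi_eJ_e^2$ on $Z$. Let $\nu_1\le\nu_2\le\dots$ be the numbers $n\xi_e/2$, $n\ge1$, $e\in E$, each listed twice.

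\begin{theorem}\label{T:count}
Let $\bar\xi\le\xi/\rho$, and let $\xi$ be sufficiently small. Then $\lambda_k\asymp L/\xi$ and
\[
\Big|\frac1{\mu_k}-\lambda_k\Big|\le\frac{C_m}{\xi L}\quad(1\le k\le b),\qquad
\Big|\frac1{\mu_{b+k}}-\frac1{\nu_k}\Big|\le\frac{C_m}{\xi L}\quad(k\ge1).
\]
Thus, as $\xi\to0$ with $m$ bounded, exactly $b$ eigenvalues are $o(\xi)$, and $\mu_{b+k}\sim\nu_k$ for each fixed $k$.
\end{theorem}

We now return to the matrices of \cite{GKK}. Let $\Omega$ be bounded, and let $\Omega_h$ be a polygon with a conforming shape-regular triangulation. We say that the mesh \emph{resolves the geometry} if some bi-Lipschitz map of $\overline\Omega$ onto $\overline{\Omega_h}$ takes each $\D^i$ to a polygon $\D^i_h$ made of mesh triangles.

Let $\mathbf A$ be the P1 Dirichlet Laplacian on $\Omega_h$, let $\mathbf B_\D$ be the P1 Neumann Laplacian on $\D_h=\bigcup\D_h^i$, and let $\mathbf B=[\mathbf B_\D\ \ 0]$. For $\varepsilon_i\equiv\varepsilon\in(0,1]$, the system matrix and the preconditioner are
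\[
\boldsymbol{\mathcal A}_\varepsilon=\begin{bmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&-\varepsilon\mathbf B_\D\end{bmatrix},\qquad
\boldsymbol{\mathcal P}=\begin{bmatrix}\mathbf A&0\\0&\mathbf B_\D\end{bmatrix},
\]
with the second unknown restricted to $\operatorname{Im}\mathbf B_\D$. Denote by $\mu_1^h\le\mu_2^h\le\dots$ the eigenvalues of the pencil $(\mathbf B\mathbf A^{-1}\mathbf B^T,\mathbf B_\D)$ on that space.

\begin{theorem}\label{T:fem}
If the mesh resolves the geometry, then $C_*^{-1}\mu_k\le\mu_k^h\le C_*\mu_k$ for all $k\le\operatorname{rank}\mathbf B_\D$. The ratio of the largest to the smallest modulus of the eigenvalues of $(\boldsymbol{\mathcal A}_\varepsilon,\boldsymbol{\mathcal P})$ is within a factor $C_*$ of $1/(\varepsilon+\mu_1)$. Here $C_*$ depends only on the shape regularity and the bi-Lipschitz constant.
\end{theorem}

Suppose that the smallest gap is $\delta\ll1$ and that gaps comparable to $\delta$ form a cycle. Theorems~\ref{T:uniform} and~\ref{T:fem} then show that the preconditioned system has condition number of order
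\[
\min\big\{\varepsilon^{-1},\ \delta^{-1/2}\log(1/\delta)\big\},
\]
uniformly in $m$ and in the mesh size.

\subsection{Auxiliary Statements}\label{S:aux}

For a contact $e$ from $i$ to $i'$, take Cartesian coordinates $(x,y)$ centered between the closest points, with the $y$-axis pointing from $p_{ie}$ to $p_{i'e}$. There is $x_0\in(0,\rho/10)$, depending only on the family and $\rho$, such that the following holds when $\delta_0$ is small.
\begin{itemize}
\item The boxes $Q_e=(-2x_0,2x_0)^2$ are disjoint, and $Q_e$ meets no third inclusion.
\item The two boundaries cross $Q_e$ as graphs $y=f_-(x)$ and $y=f_+(x)$, with $|f_\pm|<x_0/2$ and $|f'_\pm|\le C|x|$.
\item The width $d_e=f_+-f_-$ satisfies
\begin{equation}\label{E:width}
|d_e/d_e^0-1|\le\min\{C|x|,1/2\},\qquad d_e^0(x)=\delta_e+\kappa_ex^2/2 .
\end{equation}
\end{itemize}
Indeed, every boundary point of an inclusion is touched from inside by a disk of a fixed radius $r$. Three disjoint disks of radius $r$ cannot all come within $r/10$ of one point, which gives the first property. The others follow from convexity and Taylor's formula. In particular, each inclusion has at most $C$ contacts. We take $\delta_0$ so small that also $\ell_e\le x_0$ and $L_e\ge2$.

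The \emph{neck} of $e$ is the set $\{|x|<x_0,\ f_-<y<f_+\}$. For $v\in H^1(\D)$ put $[v]_e(x)=v(x,f_+(x))-v(x,f_-(x))$ and
\[
N_e(v)=\int_{-x_0}^{x_0}\frac{[v]_e^2}{d_e}\,dx,\qquad N=\sum_eN_e,\qquad N_*(v)=\min_{a\in\R^m}N(v+a).
\]
The proofs of Theorems~\ref{T:uniform}--\ref{T:count} rest on four lemmas. The first replaces $S$ by the energy in the necks.

\begin{lemma}\label{L:neck}
For all $v\in H^1(\D)$,
\[
N_*(v)^{1/2}\le S(v)^{1/2}\le N(v)^{1/2}+C\|v\|_{H^1(\D)} .
\]
\end{lemma}

Next we pass from potentials to currents. Identify $H^1(\D)/\R^m$ with the space $H$ of those $v$ for which every $v\circ\Phi_i^{-1}$ has mean zero on the unit circle. By the Poincar\'e inequality, $\|v\|^2_{H^1(\D)}\le CB(v)$ on $H$. For $j=(j_e)$ with $j_e\in L^2(-x_0,x_0)$, put
\[
J_e=\int j_e\,dx,\quad R_e(j)=\int d_ej_e^2\,dx,\quad R=\sum_eR_e,\quad
W(j)=\sup_{0\ne v\in H}\frac{\big(\sum_e\int[v]_ej_e\,dx\big)^2}{B(v)} .
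\]
In the neck of $e$ substitute
\begin{equation}\label{E:subst}
x=\frac{\ell_e}2\cot\frac\theta2,\quad\theta\in(-\pi,\pi],\qquad\text{so that}\qquad\frac{|dx|}{d_e^0(x)}=\frac{|d\theta|}{\xi_e}.
\end{equation}
The interval $|x|<x_0$ corresponds to an arc $I_e$ of the circle. We identify $j_e$ with the function $q_e$ defined by $q_e|d\theta|=j_e|dx|$ on $I_e$ and $q_e=0$ elsewhere. Let $\|\cdot\|$ be the norm of $L^2(-\pi,\pi)$. By \eqref{E:width}, $R_e(j)\asymp\xi_e\|q_e\|^2$.

For arbitrary $q_e\in L^2(-\pi,\pi)$, let $J_e$, $\alpha_{en}$, $\beta_{en}$ be its integrals against $1$, $\cos n\theta$, $\sin n\theta$. With $K(\theta)=-\log|2\sin(\theta/2)|=\sum_{n\ge1}n^{-1}\cos n\theta$, define
\[
F(q_e)=\iint K(\theta-\theta')q_e(\theta)q_e(\theta')\,d\theta\,d\theta'-2J_e\int Kq_e\,d\theta
=\sum_{n\ge1}\frac{\alpha_{en}^2+\beta_{en}^2-2J_e\alpha_{en}}n ,
\]
\begin{equation}\label{E:model}
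\begin{aligned}
W_0(q)&=\frac1\pi\Big[(\mathbf GJ,J)+2\sum_eF(q_e)\Big],\\
R_0(q)&=\sum_e\xi_e\|q_e\|^2=\frac1\pi\sum_e\xi_e\Big[\frac{J_e^2}2+\sum_{n\ge1}(\alpha_{en}^2+\beta_{en}^2)\Big].
\end{aligned}
\end{equation}
Let $X$ be the space of all $q$ with $J\in Z$, and let $X_1\subset X$ be the subspace on which each $q_e$ vanishes off $I_e$. Set
\[
\tau_k=\mm_k(N_*/B)\ \text{ on }H,\qquad \Lambda_k=\mm_k(W_0/R_0)\ \text{ on }X .
\]

\begin{lemma}\label{L:dual}
We have $\tau_k=\mm_k(W/R)$ on $X_1$. Moreover, for every $j$, whether or not $J\in Z$,
\begin{align}
|W(j)-W_0(q)|&\le C\xi^{-1/2}R(j),\label{E:fine}\\
\Big|W(j)-\frac2\pi\sum_eL_eJ_e^2\Big|&\le C\sum_e\|q_e\|^2 .\label{E:rough}
\end{align}
\end{lemma}

\begin{lemma}\label{L:compare}
For all $k$ we have $\tau_k\le(1+C\bar\xi^{1/2})\Lambda_k+C\xi^{-1/2}L$. The same inequality holds with $\tau_k$ and $\Lambda_k$ exchanged.
\end{lemma}

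\begin{lemma}\label{L:model}
For all $k$ we have $\Lambda_k=1/\hat\mu_k$.
\end{lemma}

\section{Proofs of the Statements in Sections \ref{S:main} and \ref{S:aux}}\label{S:proofs}

\subsection{Proof of Lemma \ref{L:neck}}

\noindent\textbf{I. Lower bound.} Let $u\in H^1_0(\Omega)$ equal $v+a$ in $\D$, with $a\in\R^m$. By the Cauchy--Schwarz inequality on vertical segments, the integral of $|\partial_yu|^2$ over the neck of $e$ is at least $N_e(v+a)$. The necks are disjoint, so $S(v)\ge N_*(v)$.

\medskip\noindent\textbf{II. Upper bound.} We first construct cutoff functions. Put
\[
r_i=\min\{\rho/2,\dist(\cdot,\D\setminus\D^i)\},\qquad \phi_i^0=\big(1-\dist(\cdot,\D^i)/r_i\big)_+ ,
\]
with $\phi_i^0=0$ where $r_i=0$. The sets $\{\phi_i^0>0\}$ are disjoint, and $|\nabla\phi_i^0|\le2/r_i$ on them. Since the curvatures are positive, a point within a small distance $c$ of two inclusions lies in the half box $(-x_0,x_0)^2$ of a contact. Hence $|\nabla\phi_i^0|\le C$ outside the half boxes.

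For a contact $e$ from $i$ to $i'$, let $t_{i'e}$ be the function $(y-f_-)/d_e$ on $Q_e$, truncated to $[0,1]$, and let $t_{ie}=1-t_{i'e}$. Choose $\chi_e$ supported in $Q_e$ and equal to $1$ on the half box, with $0\le\chi_e\le1$ and $|\nabla\chi_e|\le C$. Define
\[
\phi_i=\Big(1-\sum_e\chi_e\Big)\phi_i^0+\sum_{e\ni i}\chi_et_{ie}.
\]
These functions are Lipschitz, compactly supported in $\Omega$, take values in $[0,1]$, and have bounded overlap. Each $\phi_i$ equals $1$ on $\D^i$ and $0$ on the other inclusions. Outside the necks $|\nabla\phi_i|\le C$, because $d_e\ge c$ for $|x|\ge x_0$.

Extend $v|_{\D^i}$ to $v_i$ with $\|v_i\|_{H^1(\R^2)}\le C\|v\|_{H^1(\D^i)}$, and put $u=\sum_i\phi_iv_i$. Then $u\in H^1_0(\Omega)$ and $u=v$ in $\D$. The energy of $u$ outside the necks is at most $C\|v\|^2_{H^1(\D)}$.

In the neck of $e$, with $t=t_{i'e}$, we have
\[
\nabla u=[v]_e\nabla t+(v_{i'}-v_i-[v]_e)\nabla t+(1-t)\nabla v_i+t\nabla v_{i'},
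\]
where $\partial_yt=1/d_e$ and $|\partial_xt|\le C|x|/d_e$. On each vertical segment,
\[
|v_{i'}-v_i-[v]_e|^2\le2d_e\int_{f_-}^{f_+}\big(|\partial_yv_i|^2+|\partial_yv_{i'}|^2\big)\,dy .
\]
Therefore the last three terms of $\nabla u$ have $L^2$ norms at most $C\|v\|_{H^1(\D^i\cup\D^{i'})}$. The same bound holds for $[v]_e\partial_xt$, by the trace theorem and $x^2/d_e\le C$. The remaining component $[v]_e\partial_yt$ has squared norm exactly $N_e(v)$. The triangle inequality in $L^2(\Omega)$ completes the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{L:dual}}

Give $H$ the squared norm $B$, and give the space $Y$ of all $j$ the squared norm $R$. The operator $T:H\to Y$, $(Tv)_e=[v]_e/d_e$, is compact, and
\[
(Tv,j)_Y=\sum_e\int[v]_ej_e\,dx,\qquad R(Tv)=N(v),\qquad B(T^*j)=W(j).
\]
The orthogonal complement of the vectors $([a]_e/d_e)_e$, $a\in\R^m$, is $\{j:J\in Z\}=X_1$. If $P$ is the orthogonal projector onto $X_1$, then $N_*(v)=R(PTv)$. The operators $PT$ and $T^*P$ have the same singular values, which proves the first assertion.

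Next we compute $W$. The least Dirichlet integral in the unit disk of a function with boundary Fourier coefficients $w_n$ is $2\pi\sum|n||w_n|^2$. Consequently a real measure $\nu$ on the circle with an $L^2$ density, acting on functions of boundary mean zero, has squared dual norm
\[
\frac1\pi\sum_{n\ge1}\frac1n\Big|\int\zeta^n\,d\nu(\zeta)\Big|^2=-\frac1\pi\iint\log|\zeta-\zeta'|\,d\nu(\zeta)\,d\nu(\zeta').
\]
Let $\zeta_{ie}(x)$ be the image under $\Phi_i$ of the point of $\partial\D^i\cap Q_e$ with abscissa $x$. Conformal invariance of the Dirichlet integral gives
\[
\pi W(j)=-\sum_i\sum_{e,e'\ni i}s_{ie}s_{ie'}\iint\log|\zeta_{ie}(x)-\zeta_{ie'}(x')|\,j_e(x)j_{e'}(x')\,dx\,dx' .
\]
The maps $\zeta_{ie}$ are uniformly $C^2$ and bi-Lipschitz, and $|\zeta_{ie}'(0)|=|\Phi_i'(p_{ie})|$. For $e\ne e'$, the images of $[-x_0,x_0]$ are at distance at least $c$. Hence, up to an error $O(|x|+|x'|)$, the logarithm equals
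\[
\log|x-x'|+\log|\Phi_i'(p_{ie})|\quad\text{if }e=e',\qquad
\log|\Phi_i(p_{ie})-\Phi_i(p_{ie'})|\quad\text{if }e\ne e' .
\]
Under \eqref{E:subst} we have the exact identity
\[
-\log|x-x'|=-\log\ell_e+K(\theta-\theta')-K(\theta)-K(\theta').
\]
Each contact belongs to two inclusions, so the main terms add up to $\pi W_0(q)$.

For the error, note that $\int|j_e|\,dx\le C\|q_e\|$ and
\[
\int|x||j_e|\,dx\le\Big(\int\frac{x^2}{d_e}\,dx\Big)^{1/2}R_e(j)^{1/2}\le C\xi_e^{1/2}\|q_e\| .
\]
Each contact meets boundedly many others, so
\[
|W(j)-W_0(q)|\le C\sum_{e\cap e'\ne\emptyset}\xi_e^{1/2}\|q_e\|\|q_{e'}\|
\le C\min\Big\{\xi^{-1/2}R(j),\ \sum_e\|q_e\|^2\Big\}.
\]
This proves \eqref{E:fine}. It also proves \eqref{E:rough}, because $|F(q_e)|\le C\|q_e\|^2$ and, since $\ell_e\asymp\xi_e$,
\begin{equation}\label{E:G}
(\mathbf GJ,J)=2\sum_eL_eJ_e^2+O\Big(\sum_eJ_e^2\Big).
\end{equation}
\hfill$\Box$

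\subsection{Proof of Lemma \ref{L:compare}}

Put $\omega_e=(d_e^0/d_e)^{1/2}$ on $I_e$ and $\omega_e=0$ elsewhere. Then $R_e(j)=\xi_e\int_{I_e}(q_e/\omega_e)^2\,d\theta$. By \eqref{E:width} and \eqref{E:subst}, $|1-\omega_e|\le C\min\{1,\xi_e/|\theta|\}$. Hence
\begin{equation}\label{E:omega}
\|1-\omega_e\|\le C\xi_e^{1/2},\qquad\|K(1-\omega_e)\|\le C\xi_e^{1/2}L_e .
\end{equation}
Also $\|\omega_e\|\asymp1$, since $I_e$ contains half of the circle.

We define linear maps in both directions between $X$ and $X_1$ that preserve every $J_e$. Given $\tilde q\in X$, define $q\in X_1$ by
\[
q_e=\omega_e(\tilde q_e+a_e\omega_e),\qquad a_e=\|\omega_e\|^{-2}\int(1-\omega_e)\tilde q_e\,d\theta ,
\]
and put $w_e=\tilde q_e$. Given $q\in X_1$, put $w_e=q_e/\omega_e$ on $I_e$ and $w_e=0$ elsewhere, and define $\tilde q\in X$ by
\[
\tilde q_e=w_e+a_e,\qquad a_e=\frac1{2\pi}\int(\omega_e-1)w_e\,d\theta .
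\]
In both cases $|a_e|\le C\xi_e^{1/2}\|w_e\|$. The denominator of the given element, $R_0(\tilde q)$ or $R(q)$, equals $\sum_e\xi_e\|w_e\|^2$. The denominator of its image is at most $1+C\bar\xi^{1/2}$ times as large.

In both cases $q_e-\tilde q_e$ is the sum of $(\omega_e-1)w_e$ and a function bounded by $C|a_e|$. By \eqref{E:omega},
\[
\int|q_e-\tilde q_e|\le C\xi_e^{1/2}\|w_e\|,\qquad\int|K||q_e-\tilde q_e|\le C\xi_e^{1/2}L_e\|w_e\| .
\]
Since $K\in L^2$, it follows that
\[
|F(q_e)-F(\tilde q_e)|\le\|K\|\,\|q_e+\tilde q_e\|\int|q_e-\tilde q_e|+2|J_e|\int|K||q_e-\tilde q_e|
\le C\xi_e^{1/2}L_e\|w_e\|^2 .
\]
The term $(\mathbf GJ,J)$ does not change. Together with \eqref{E:fine}, this gives
\[
|W(q)-W_0(\tilde q)|\le\eta\sum_e\xi_e\|w_e\|^2,\qquad\eta=C\xi^{-1/2}L .
\]

Suppose that one of the two quotients is at least $s>\eta$ on a subspace of dimension $k$. The numerator is then positive on the image of every nonzero element, so the image also has dimension $k$. On it, the other quotient is at least $(s-\eta)/(1+C\bar\xi^{1/2})$. This proves each inequality when its left side exceeds $\eta$. Otherwise the inequality is trivial, since $\tau_k\ge0$, and $\Lambda_k>0$ because $W_0$ is positive on $\{J=0\}$. \hfill$\Box$

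\subsection{Proof of Lemma \ref{L:model}}

The form $W_0$ has a square integrable kernel, so it defines a compact selfadjoint operator on $(X,R_0)$. It is positive on the infinite-dimensional subspace $\{J=0\}$. Thus the $\Lambda_k$ are its positive eigenvalues, and we must show that $1/t$ has the multiplicity \eqref{E:mult}.

By \eqref{E:model}, the eigenvalue equations are
\begin{equation}\label{E:ab}
(z_e-n)\beta_{en}=0,\qquad(z_e-n)\alpha_{en}=z_eJ_e,
\end{equation}
\begin{equation}\label{E:J}
\mathbf GJ-\Big(\frac{J_e}{z_e}+2\sum_n\frac{\alpha_{en}}n\Big)_{e\in E}\in Z^\perp,\qquad J\in Z .
\end{equation}
For $e\notin E_t$, equations \eqref{E:ab} give $\beta_{en}=0$ and the square summable sequence $\alpha_{en}=z_eJ_e/(z_e-n)$. Then
\[
\sum_n\frac{\alpha_{en}}n=J_e\sum_n\Big(\frac1n-\frac1{n-z_e}\Big)=J_e\big(\gamma+\psi(1-z_e)\big).
\]
For $e\in E_t$ they give $J_e=0$ and $\alpha_{en}=\beta_{en}=0$ for $n\ne z_e$, and they leave the two coefficients with $n=z_e$ free.

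Hence $J\in Z_t$, and the free $\alpha$'s add an arbitrary element of $\R^{E_t}$ to the vector in \eqref{E:J}. Since $Z_t^\perp=Z^\perp+\R^{E_t}$, equation \eqref{E:J} can be satisfied exactly when $J\in\ker M_t$. For such $J$, the admissible $\alpha$'s form an affine space of dimension
\[
\dim(Z^\perp\cap\R^{E_t})=|E_t|-(b-\dim Z_t).
\]
The free $\beta$'s contribute $|E_t|$ further dimensions. The total is \eqref{E:mult}. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:uniform}}

By \eqref{E:subst} and \eqref{E:omega}, the conductance of a neck is
\begin{equation}\label{E:g}
g_e:=\int_{-x_0}^{x_0}\frac{dx}{d_e}=\frac{\|\omega_e\|^2}{\xi_e}=\frac{2\pi}{\xi_e}\big(1+O(\xi_e^{1/2})\big).
\end{equation}

\noindent\textbf{I. Lower bound for $\mu_1$.} We have $J_e^2\le g_eR_e(j)$. Hence \eqref{E:rough} gives, for every $j$,
\[
W(j)\le\sum_e\frac{4L_e+C}{\xi_e}R_e(j).
\]
This bounds the norm of $T^*$, and of its restriction to currents in a single neck. Passing to adjoints, we obtain for $v\in H$ and $e=\{i,i'\}$
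\begin{equation}\label{E:Nbound}
N(v)\le\frac{4L+C}\xi B(v),\qquad N_e(v)\le\frac{CL_e}{\xi_e}\int_{\D^i\cup\D^{i'}}|\nabla v|^2 .
\end{equation}
Lemma~\ref{L:neck} now yields $\mu_1^{-1/2}\le((4L+C)/\xi)^{1/2}+C$. Squaring gives the claim, since $(L/\xi)^{1/2}\le C/\xi$.

\medskip\noindent\textbf{II. Upper bound for $\mu_k$.} Let $J\in Z$ be supported on the contacts with $\xi_e\le t$. Such $J$ form a space of dimension at least $k$. Take $j_e=J_e/(g_ed_e)$. Then $R(j)=\sum_eJ_e^2/g_e$ and $\|q_e\|\le C|J_e|$. By \eqref{E:rough} and \eqref{E:g},
\[
\frac{W(j)}{R(j)}\ge\min_{\xi_e\le t}\frac{(2L_e-C)g_e}\pi\ge\min_{\xi_e\le t}\frac{4L_e-C'}{\xi_e}.
\]
If $4\log(1/t)>C'$, the right side is at least $(4\log(1/t)-C')/t$. Otherwise there is nothing to prove. Lemmas~\ref{L:neck} and~\ref{L:dual} give $1/\mu_k\ge\tau_k=\mm_k(W/R)$, and the claim follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:secular}}

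Let $v\in H$, and choose $a\in\R^m$ with $N(v+a)=N_*(v)$. We may assume that $a$ vanishes at one vertex of each connected component of the contact graph. Then $|a|^2\le C_m\sum_e[a]_e^2$. Since $N_e(a)=g_e[a]_e^2$, estimates \eqref{E:g} and \eqref{E:Nbound} give
\[
\sum_e[a]_e^2\le C\sum_e\xi_e\big(N_e(v+a)+N_e(v)\big)\le C\bar\xi N_*(v)+CL\,B(v).
\]
Apply Lemma~\ref{L:neck} to $v+a$, and note that $S(v+a)=S(v)$. We get
\[
N_*(v)^{1/2}\le S(v)^{1/2}\le(1+C_m\bar\xi^{1/2})N_*(v)^{1/2}+C_mL^{1/2}B(v)^{1/2}.
\]
Square this and use $N_*(v)\le C\xi^{-1}L\,B(v)$ in the cross term. The result is
\[
\tau_k\le1/\mu_k\le(1+C_m\bar\xi^{1/2})\tau_k+C_m\xi^{-1/2}L .
\]
Lemmas~\ref{L:compare} and~\ref{L:model} complete the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{T:count}}

Split $q\in X$ as $q'+q''$, where $q'_e=J_e/2\pi$ and each $q''_e$ has mean zero. This splitting is orthogonal for $R_0$. On the first summand the eigenvalues of $W_0/R_0$ are the $\lambda_k$, and $\lambda_k\asymp L/\xi$ by \eqref{E:G}. On the second they are the numbers $1/\nu_k\le2/\xi$. If $b=0$, then $\Lambda_k=1/\nu_k$.

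Let $b\ge1$. By \eqref{E:model},
\[
|W_0(q)-W_0(q')-W_0(q'')|\le\frac C\xi R_0(q')^{1/2}R_0(q'')^{1/2}
\le\frac{\lambda_b}3R_0(q')+\frac C{\xi L}R_0(q'').
\]
Thus $W_0$ lies between two block-diagonal forms. For small $\xi$, the $b$ eigenvalues of the first block of either form exceed all those of its second block. Therefore $|\Lambda_{b+k}-1/\nu_k|\le C/(\xi L)$. Exchanging $q'$ and $q''$ in the last bound of the display gives, in the same way, $|\Lambda_k-\lambda_k|\le C/(\xi L)$ for $k\le b$.

In all cases $\Lambda_k\le CL/\xi$. Theorem~\ref{T:secular} then gives $|1/\mu_k-\Lambda_k|\le C_m\xi^{-1/2}L\le C_m/(\xi L)$. \hfill$\Box$

\section{Examples}\label{S:ex}

In this section the inclusions are unit disks and every contact has the same gap $\delta$, so that $\xi_e=\ell_e=2\sqrt\delta$.

\medskip\noindent\textit{Example 1.} Place $m\ge3$ disks at the vertices of a regular polygon with side $2+\delta$. Then $b=1$, and the two contact points of each disk are $2\cos(\pi/m)$ apart. With $t=z\sqrt\delta$, the equation $M_t=0$ reads
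\begin{equation}\label{E:ring}
\frac1z+2\gamma+2\psi(1-z)=\log\frac{\cos^2(\pi/m)}\delta .
\end{equation}
The left side decreases from $+\infty$ to $-\infty$ on each interval $(n-1,n)$, $n\ge1$, so there is one root in each. By \eqref{E:mult}, each value $n\sqrt\delta$ occurs in addition $2m-1$ times. For fixed $m$, Theorem~\ref{T:count} gives
\[
\mu_1=\frac{\sqrt\delta}{\log\big(\cos^2(\pi/m)/\delta\big)}\big(1+O_m(L^{-2})\big),\qquad\mu_2,\dots,\mu_{2m+1}\sim\sqrt\delta .
\]
Removing one disk opens the ring and raises $\mu_1$ to $(1+o(1))\sqrt\delta$.

If we formally put $m=\infty$ and $z=-s$, equation \eqref{E:ring} becomes
\[
1+s\log(1/\delta)-2s\big(\gamma+\psi(1+s)\big)=0 .
\]
Its left side agrees, for small $\delta$, with the denominator in the formula of \cite{MPM}.

\medskip\noindent\textit{Example 2.} A hexagonal cluster of $37$ disks has $90$ contacts and $54$ pores. As $\delta\to0$, exactly $54$ eigenvalues are asymptotic to $\sqrt\delta/\log(1/\delta)$, and the next $180$ are asymptotic to $\sqrt\delta$. For larger hexagonal clusters $b/m\to2$. By Theorem~\ref{T:uniform}, the number of anomalous eigenvalues then grows at least in proportion to $m$.

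\medskip\noindent\textit{Example 3.} The dependence on $m$ in Theorems~\ref{T:secular} and~\ref{T:count} cannot be removed. Take $m$ disks centered on a circle in $\Omega=\R^2$, with all gaps $\delta$ except for one gap equal to $\delta_0$. The contact graph is a path, so $b=0$. For small $\delta_0$ we may also use the threshold $2\delta_0$, for which the graph is a cycle. The unit current around it, chosen as in the proof of Theorem~\ref{T:uniform}, has
\[
R=\frac{(m-1)\xi}{2\pi}\big(1+O(\xi^{1/2})\big)+O(1),\qquad W=\frac2\pi(m-1)L+O(m).
\]
If $\xi\to0$ and $m\xi\to\infty$, it follows that $\mu_1\sim\xi/(4L)$. A sufficiently long chain can thus close its circuit through a wide gap.

\section{Conclusions}\label{S:concl}

For closely spaced, smooth, positively curved planar inclusions of comparable sizes, the conditioning of the preconditioned system of \cite{GKK} depends on the cycles of the contact graph as well as on the gaps. With smallest gap $\delta$ and sufficiently high contrast, the worst condition number has order $\delta^{-1/2}\log(1/\delta)$. One cycle of gaps comparable to $\delta$ attains it. For a bounded number of inclusions with comparable gaps, each pore contributes exactly one anomalous eigenvalue, and the following eigenvalues are two-body values to leading order. The form \eqref{E:secular} gives the corrections to both groups.

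The results are asymptotic. They make no quantitative claim about the moderate gaps in the experiments of \cite{GKK}. Three-dimensional packings, flat contacts and contacts with $\partial\Omega$ are not treated here.

\section{Appendix}

\subsection{Proof of Theorem \ref{T:fem}}

In this proof, constants depend only on the shape regularity and the bi-Lipschitz constant. A bi-Lipschitz map changes Dirichlet integrals by a bounded factor. We may therefore define $B$, $S$ and $\mu_k$ with $\Omega_h$, $\D_h$ in place of $\Omega$, $\D$.

For a finite element function $v$ on $\D_h$, define $S_h(v)$ as $S(v)$, with the minimum taken over finite element functions. The $\mu_k^h$ are the nonzero eigenvalues of the discrete version of \eqref{E:eig}, see \cite[Lemmas 1--3]{GKK}. Thus $1/\mu_k^h=\mm_k(S_h/B)\ge1$.

Let $\Pi$ be a Scott--Zhang operator \cite{SZ}. For nodes of $\overline{\D_h^i}$ choose the averaging edges on triangles of $\D_h^i$, and for nodes of $\partial\Omega_h$ choose them on $\partial\Omega_h$. Then $\Pi$ preserves zero boundary values and is stable in the $H^1$ seminorm. The restriction of $\Pi u$ to $\D_h$ depends only on $u|_{\D_h}$ and is itself a Scott--Zhang interpolant. It reproduces finite element functions, and for $w=v-\Pi v$ it satisfies
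\begin{equation}\label{E:SZ}
\sum_{T\subset\D_h}\Big(\|\nabla w\|^2_{L^2(T)}+h_T^{-2}\|w\|_{L^2(T)}^2\Big)\le CB(v),
\end{equation}
where the sum runs over triangles $T$ of diameter $h_T$.

\medskip\noindent\textbf{I. Lower bound for $\mu_k^h$.} Apply $\Pi$ to the minimizer in $S(v)$. This shows that $S(v)\le S_h(v)\le CS(v)$ for finite element functions $v$. Hence $1/\mu_k^h\le C/\mu_k$.

\medskip\noindent\textbf{II. Upper bound for $\mu_k^h$.} We claim that $S(w)\le CB(v)$ for all $v\in H^1(\D_h)$. Let $a$ be a node of $\overline{\D_h}$, with hat function $\varphi_a$ and local mesh size $h_a$. The triangles of $\D_h$ that contain $a$ form either the whole star of $a$ or one contiguous fan. In the latter case, extend $w$ from the fan to the star. A piecewise affine map to one of finitely many reference stars shows that this can be done with a bounded increase of $\|\nabla w\|^2+h_a^{-2}\|w\|^2$. Call the resulting function on the star $w_a$. Then $\sum_a\varphi_aw_a$ belongs to $H^1_0(\Omega_h)$ and equals $w$ in $\D_h$. Its energy is at most $CB(v)$ by \eqref{E:SZ}, which proves the claim.

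It follows that
\[
S_h(\Pi v)^{1/2}\ge S(v)^{1/2}-C_1B(v)^{1/2},\qquad B(\Pi v)\le CB(v).
\]
If $\mu_k^{-1/2}\ge2C_1$, then $\Pi$ is injective modulo $\R^m$ on nearly optimal subspaces in \eqref{E:mu}, and their images give $1/\mu_k^h\ge c/\mu_k$. If $\mu_k^{-1/2}<2C_1$, the same bound follows from $\mu_k^h\le1$.

\medskip\noindent\textbf{III. The saddle point matrix.} Eliminating the first unknown shows that the eigenvalues $\eta\ne1$ of $(\boldsymbol{\mathcal A}_\varepsilon,\boldsymbol{\mathcal P})$ are the roots of
\[
(\eta-1)(\eta+\varepsilon)=\mu_k^h .
\]
The positive root lies in $[1,2]$. The negative root satisfies $|\eta|=\varepsilon+\mu_k^h/(1+|\eta|)$, so
\[
\tfrac13(\varepsilon+\mu_k^h)\le|\eta|\le\varepsilon+\mu_k^h\le2 .
\]
The largest modulus therefore lies in $[1,2]$. The smallest is comparable to $\varepsilon+\mu_1^h$, and hence to $\varepsilon+\mu_1$. \hfill$\Box$

\end{document}
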